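# The Exact Distribution of Matched Sets in Optimal Full Matching, with Application to the Efficiency of Instrumental Variables Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full matching is often preferred to other designs because it discards no subjects. However, the precision of a full matching estimator depends on the sizes of the matched sets, which are the output of a global optimization, and existing variance formulas take these sizes as given. We ask what the sizes are. For optimal full matching on a scalar score, such as a known or fitted propensity score, we find their limiting distribution exactly. It is a rapidly convergent series that comes from an identity between elliptic functions, and it gives the asymptotic variance of the full matching instrumental variables estimator. With constant effects and error variances, this variance is 23% above the efficiency bound when the propensity is one half, and the excess tends to 50% as the propensity tends to zero. Under the same assumptions, optimal full matching is asymptotically less precise than matching two controls to each treated subject and discarding the rest, whenever the latter is possible. In the other direction, on every data set and for every distance without ties, its weights are no more dispersed than those of nearest neighbor matching with replacement.

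## 1. Introduction

### 1.1 Motivation: How much of the data does full matching use?

Kang, Kreuels, May and Small (2016) studied the effect of malaria on stunting in 884 children, using the sickle cell trait as an instrumental variable (IV). An earlier analysis had given each of the 110 carriers a fixed number of controls and had retained only 660 children. To retain all of them, Kang et al. developed IV estimation with full matching, in which every matched set has either exactly one carrier or exactly one non-carrier.

Retaining a subject does not ensure that the subject adds much precision. For $I$ matched sets of sizes $n_1,\dots,n_I$, Kang et al. showed that under a constant effect and homoscedastic errors the approximate variance of their estimator is proportional to

$$
\mathcal E_N=N\,\frac{\sum_{i=1}^I n_i^3/(n_i-1)}{\left(\sum_{i=1}^I n_i\right)^2},\tag{1}
$$

where $N$ is the number of available subjects. Their theory treats the $n_i$ as given and bounded. In practice the $n_i$ are chosen by an algorithm that minimizes total covariate distance and pays no attention to (1). To know how efficient the method is, we need to know which matched sets the algorithm produces.

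### 1.2 Matching with replacement and pair matching

The analogous question has an answer for nearest neighbor matching with replacement. Abadie and Imbens (2006) computed the efficiency loss exactly for a scalar covariate. Chen and Han (2024) extended the calculation to every dimension, and Lin, Ding and Han (2023) treated a growing number of matches. In that design each subject chooses its matches separately, so the calculation reduces to the volumes of Voronoi cells.

In an optimal matching the choices interact. For optimal pair matching, Sävje (2022), Guo and Rothenhäusler (2023) and Jin (2026) study bias and the validity of inference, but there every set has size two. For optimal full matching (Rosenbaum, 1991; Hansen and Klopfer, 2006), Hansen (2004) observed that uneven set sizes cost precision and proposed restricting them. We know of no published formula for the distribution of the sizes or for the loss.

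### 1.3 Full matching as a random edge cover

An optimal full matching is a minimum-weight edge cover of a bipartite graph. Random edge covers have been analyzed when the edge costs are independent (Hessler and Wästlund, 2010; Khandwawala and Sundaresan, 2014), but distances between scores are strongly dependent. For points on a line, Colannino et al. (2007) give fast algorithms for the deterministic problem.

In this paper, we solve the random problem on the line (Section 2.4) and obtain the variance of the IV estimator (Section 2.5). We then compare full matching with other designs (Section 3) and return to the malaria study (Section 4).

Three of our tools come from elsewhere. Passing to a distributional recursion in an infinite model is the objective method of Aldous and Steele (2004). Solving the recursion by an alternating series of geometric terms is in the spirit of Adan, Wessels and Zijm (1993). Studying a generating function through two involutions is familiar from random walks in the quarter plane (Fayolle, Iasnogorodski and Malyshev, 1999).

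## 2. Methods

### 2.1 Notation

Subject $j=1,\dots,N$ has covariates $X_j\in\mathbb R^d$, a binary instrument $Z_j$, an exposure $D_j$ and an outcome $R_j$. We call a subject *treated* if $Z_j=1$ and a *control* otherwise, and we put $\varepsilon_j=2Z_j-1$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

Matched set $i$ has $n_i$ members, of whom $m_i$ are treated. A $1{:}k$ set has one treated subject and $k$ controls, and a $k{:}1$ set is the reverse. The *degree* $K_j$ is the number of members of the set of $j$ who have the opposite instrument value. The *weight* $w_j$ of a member of set $i$ is $n_i/m_i$ if $Z_j=1$ and $n_i/(n_i-m_i)$ if $Z_j=0$. The weights sum to $N$ in each instrument group.

### 2.2 Optimal full matching on a score

A full matching partitions the subjects into $1{:}k$ and $k{:}1$ sets with $k\ge1$. It is *optimal* if it minimizes the sum of the treated–control distances within sets, with no restriction on $k$. Except in Section 3.2, the distance is $|s_j-s_l|$ for a scalar score $s_j$. There are usually several optimal full matchings, and our results on set sizes apply to all of them.

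The score is $s_j=s_{\hat\theta}(X_j)$, where $s_\theta(x)=\ell(\theta^Tx)$ and $\ell$ is strictly increasing and Lipschitz. The parameter $\hat\theta$ may be any function of the data with values in a compact set $\Theta$. This includes a fitted logistic propensity score on the probability scale or the logit scale. A fixed score corresponds to a one-point $\Theta$.

### 2.3 Conditions on the sample

We use the following conditions.

- **(C1)** The subjects are i.i.d., $X$ is bounded, and $\delta\le P(Z=1\mid X)\le1-\delta$ for some $\delta>0$.
- **(C2)** The pair $(s_\theta(X),Z)$ has a density $\varphi_\theta(t,z)$. For each $\theta\in\Theta$, each $z$ and almost every $t$, this density is jointly continuous at $(\theta,t)$.
- **(C3)** The scores $s_1,\dots,s_N$ are distinct with probability tending to one.

For a fixed score, (C3) follows from (C2). We write $e_\theta=P\{Z=1\mid s_\theta(X)\}$. The model for the score need not be correct, and $\hat\theta$ need not converge.

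### 2.4 Distribution of matched sets

Fix $0<p<1$ and let $q=1-p$. Starting from $A_{-1}=A_0=B_{-1}=B_0=1$, define

$$
A_{n+1}=\frac2qB_n-A_{n-1},\qquad B_{n+1}=\frac2pA_n-B_{n-1},\qquad x_n=\frac{B_{n-1}}{A_n},\qquad y_n=\frac{A_{n-1}}{B_n}.\tag{2}
$$

Let $x_\infty=q/(1+\sqrt{1-pq})$ and

$$
\begin{aligned}
\alpha&=2\sum_{n\ge1}(-1)^{n-1}\left\{\frac1{A_n-B_{n-1}}-\frac1{B_n-A_{n-1}}\right\},\\
\beta&=\alpha+\frac p{\sqrt{1-pq}}\sum_{n\ge0}\left\{\frac1{A_n^2}-(-1)^n\alpha(x_n-x_\infty)\right\}.
\end{aligned}\tag{3}
$$

For a smooth function $F$ on $(0,1)$, put

$$
\mathcal L_p[F]=\beta F(x_\infty)+\sum_{n\ge1}\left[\frac{F'(x_n)}{A_n^2}-(-1)^n\alpha\{F(x_n)-F(x_\infty)\}\right].\tag{4}
$$

All of these series converge geometrically. Finally, define

$$
\nu_k(p)=p\,\mathcal L_p\!\left[(1-x)^2x^{k-1}\right],\qquad k\ge1.\tag{5}
$$

Our main result is Proposition 1 of the Supplementary Materials. It states that where the propensity is $p$, the limiting number of matched sets per subject is

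$$
\nu_k(p)\ \text{ for }1{:}k\text{ sets},\qquad \nu_k(q)\ \text{ for }k{:}1\text{ sets}\quad(k\ge2),\qquad \nu_1(p)+\nu_1(q)\ \text{ for pairs}.
$$

The density of the score plays no role.

For example, if the propensity is $1/2$, then $\alpha=0$ and $A_n=B_n=1,3,11,41,153,\dots$ for $n\ge0$. The total number of matched sets satisfies

$$
\frac IN\to1-\frac1{\sqrt3}\left(1+\frac1{3^2}+\frac1{11^2}+\frac1{41^2}+\cdots\right)\approx0.3534 .
$$

For any $p$, the term $n=1$ of (4) dominates as $k\to\infty$, so that $\nu_k(p)\sim p(1-x_1)^2kx_1^k$ with $x_1=(1-p)/(1+p)$. In particular, the set sizes do not remain bounded.

### 2.5 Inference for the effect ratio

Define

$$
\omega(p)=\sum_{k\ge1}(k+1)^2\left\{\nu_k(p)+\frac{\nu_k(q)}k\right\},\qquad \kappa(p)=\omega(p)+\omega(q).
$$

By Proposition 1, the criterion (1) equals $E\{\kappa(e_\theta)\}$, evaluated at $\theta=\hat\theta$, up to $o_P(1)$. Corollary 1 gives the single-series form

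$$
\kappa(p)=3+p\,\mathcal L_p[F_0]+q\,\mathcal L_q[F_0],\qquad F_0(x)=\frac{1+x}{1-x}-\frac{(1-x)^2\log(1-x)}x.\tag{6}
$$

Let $r_z$ and $d_z$ be the outcome and exposure under instrument value $z$, and suppose $\gamma=E(d_1-d_0)\ne0$. The population effect ratio and the estimator of Kang et al. are

$$
\lambda=\frac{E(r_1-r_0)}\gamma,\qquad \hat\lambda=\frac{\sum_j\varepsilon_jw_jR_j}{\sum_j\varepsilon_jw_jD_j}.
$$

The case $D=Z$ is the usual full matching estimator of an average treatment effect. Let $\mu_z(t)$ and $\sigma_z^2(t)$ be the mean and variance of $Y=R-\lambda D$ given $Z=z$ and $s=t$. We add one condition.

- **(C4)** The score is fixed, and $Z$ is independent of $(r_0,r_1,d_0,d_1)$ given the score. The variables $R$ and $D$ are bounded, $\mu_z$ and $E(D\mid Z=z,s=\cdot)$ are Lipschitz, and $\sigma_z^2$ is continuous. The choice among optimal full matchings uses only the scores and instruments.

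Writing $e=P(Z=1\mid s)$, Proposition 2 states that $\sqrt N(\hat\lambda-\lambda)$ is asymptotically Normal with variance $\mathcal V/\gamma^2$, where

$$
\mathcal V=E\left[\{\mu_1(s)-\mu_0(s)\}^2+\omega(e)\,\sigma_1^2(s)+\omega(1-e)\,\sigma_0^2(s)\right].\tag{7}
$$

The efficiency bound with $s$ as the covariate has the same form, with $1/p$ in place of $\omega(p)$ (Hahn, 1998; Frölich, 2007). Proposition 2 also shows that the test of Kang et al. is asymptotically valid although the set sizes are unbounded.

## 3. Comparison of Designs

### 3.1 Efficiency of optimal full matching

Suppose the propensity is a constant $p$. The efficiency bound corresponds to the value $1/(pq)$ of (1). Matching $c$ distinct controls to each treated subject and discarding the other controls gives $\mathcal E_N\to(1+1/c)/p$. Corollary 1 shows that for every $0<p<1$,

$$
\max\left\{\frac1{pq},\frac3{2p}\right\}<\kappa(p)\le\frac3{2pq}-\frac12.\tag{8}
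$$

Hence optimal full matching never attains the bound, and the ratio $pq\,\kappa(p)$ tends to $3/2$ as $p\to0$. Table 1 evaluates the series.

**Table 1.** Limits for optimal full matching on a score with constant propensity $p$. The last two columns give the counterparts of $\kappa(p)$ for other designs.

| $p$ | Mean set size | Pairs among sets | $\kappa(p)$ | Bound | Ratio | Nearest neighbor | Two controls |
|---|---|---|---|---|---|---|---|
| 1/2 | 2.83 | 52% | 4.91 | 4.00 | 1.23 | 5.50 | – |
| 1/3 | 3.34 | 43% | 5.77 | 4.50 | 1.28 | 6.25 | – |
| 1/4 | 4.19 | 33% | 7.14 | 5.33 | 1.34 | 7.50 | 6.00 |
| 1/8 | 8.05 | 12% | 13.05 | 9.14 | 1.43 | 13.21 | 12.00 |

The comparison with two controls does not need a constant propensity. If $\bar p=P(Z=1)<1/3$, then (8) and Jensen's inequality give $E\{\kappa(e)\}>3/(2\bar p)$, and the right side is the limit of (1) with two controls. This is a comparison of variances only. Fixed-ratio matching can be biased where controls are scarce, and it targets a different population when effects vary.

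### 3.2 Comparison to Abadie and Imbens (2006)

Nearest neighbor matching with replacement gives subject $j$ the weight $w_j^{\rm NN}$, equal to one plus the number of subjects whose nearest neighbor in the other group is $j$. Proposition 3 states that in each instrument group,

$$
\sum_{j:Z_j=z}\Phi(w_j)\le\sum_{j:Z_j=z}\Phi(w_j^{\rm NN})\qquad\text{for every convex }\Phi.\tag{9}
$$

This holds for every data set and every distance with unique nearest neighbors, in any dimension. Taking $\Phi(w)=w^2$, optimal full matching never has the smaller effective sample size. By (8), its relative advantage on a scalar score disappears as the instrument becomes rare.

## 4. Implications for the Design of the Malaria Study

About one child in eight in the malaria study is a carrier. Consider a large study with constant propensity $1/8$ that is matched on a single score. The most precise design consists of $1{:}7$ sets. By (5), only about 7% of the sets in an optimal full matching have this form, and about 12% are pairs.

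The criterion (1) is then 13.05. With five controls per carrier, which discards a quarter of the sample, it is 9.6. With two controls, which discards five-eighths of the sample, it is 12. Thus using every subject by optimal full matching gives a variance 36% larger than using five controls.

These figures are not a reanalysis of the malaria data. Kang et al. matched on a multivariate distance with a propensity score caliper. Inequality (9) covers such distances, but (5) does not.

## 5. Summary

Overall, for optimal full matching on a score we have obtained (i) the exact limiting distribution of the matched sets, (ii) the asymptotic variance of the effect ratio estimator, and (iii) its position among standard designs. In terms of dispersion of the weights, it is at least as good as nearest neighbor matching with replacement and worse than matching with two controls.

The distribution of the sets is proved for fitted as well as fixed scores. The Normal limit is proved only for a fixed score, since fitting can change the variance in other ways (Abadie and Imbens, 2016). We do not have exact formulas for multivariate distances or for restricted set sizes. The latter would show how much precision a given restriction recovers.

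## A. Supplementary Materials: Further Notation

**The sequences.** By (2), $x_0=y_0=1$ and

$$
x_{n+1}=\frac q{2-qy_n},\qquad y_{n+1}=\frac p{2-px_n}.\tag{10}
$$

Both maps are strictly increasing contractions of $[0,1]$ into $(0,1)$. Hence $x_n$ and $y_n$ decrease strictly and geometrically fast to the fixed point, which is $x_\infty$ and $y_\infty=p/(1+\sqrt{1-pq})$. Since $A_n=B_{n-1}/x_n$ and $B_n=A_{n-1}/y_n$, the numbers $A_n$ and $B_n$ are positive and grow geometrically.

**Paths.** Number the subjects in increasing order of score and let $g_j=s_{j+1}-s_j$. A *path* from $a$ to $b$ is a sequence of integers $f_a,\dots,f_b$ whose *steps* $\varepsilon_j(f_{j-1}-f_j)$, $a<j\le b$, are all at least one. Thus a path falls at treated subjects and rises at controls. Its *cost* is $\sum_{a<j\le b}g_j|f_j|$. A *bridge* is a path with $f_a=f_b=0$.

We call $c$ a *cut* if

$$
(Z_{c-1},Z_c,Z_{c+1},Z_{c+2})=(1,0,1,0)\quad\text{and}\quad g_c>g_{c-1}+g_{c+1}.
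$$

**The infinite model.** In this model the $Z_j$ are Bernoulli($p$) and the $g_j$ are standard exponential, all independent, for $j\in\mathbb Z$. Almost surely there are infinitely many cuts in both directions.

## B. Supplementary Materials: Distribution of Matched Sets

**Proposition 1.** *Assume (C1)–(C3) and take any optimal full matching. Let $t_i$ be the score of any member of set $i$. If $h$ is continuous and $|\psi(m,m')|\le C(m+m')^3$, then*

$$
\frac1N\sum_{i=1}^Ih(t_i)\,\psi(m_i,n_i-m_i)-\Lambda(\hat\theta)\to0\quad\text{in probability},
$$

*where*

$$
\Lambda(\theta)=E\Big[h\{s_\theta(X)\}\sum_{k\ge1}\big\{\psi(1,k)\,\nu_k(e_\theta)+\psi(k,1)\,\nu_k(1-e_\theta)\big\}\Big].
$$

The proof uses three lemmas, which are proved in Section E. Lemma 1 turns the matching into a path problem. Lemma 2 solves that problem in the infinite model. Lemma 3 sums the solution.

**Lemma 1.** *Suppose both instrument values occur, and in (ii) and (iii) that the scores are distinct.*

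*(i) For any nonnegative distance, if $K_j\ge2$ in an optimal full matching, then each of the $K_j$ partners of $j$ has $j$ as a nearest neighbor in the other group.*

*(ii) The degrees of an optimal full matching are the steps of a cheapest bridge from $0$ to $N$.*

*(iii) If $c$ is a cut and $a+2\le c\le b-2$, every cheapest path from $a$ to $b$ with prescribed end values has $f_c=0$.*

**Lemma 2.** *In the infinite model, almost surely the cheapest bridge between any two cuts is unique. For any cuts $c<0\le c'$, its step at subject $0$ is*

$$
K_0=\max(1,\varepsilon_0W),\qquad W=\xi+\xi'.
$$

*Here $Z_0,\xi,\xi'$ are independent, and $\xi,\xi'$ are identically distributed integers with*

$$
P(\xi\ge k)=\sum_{n\ge1}\frac{(-1)^{n-1}x_n^{k-1}}{A_n},\qquad P(\xi\le-k)=\sum_{n\ge1}\frac{(-1)^{n-1}y_n^{k-1}}{B_n},\qquad k\ge1.\tag{11}
$$

*In addition,*

$$
pE(W^+)=qP(W\ge0),\qquad qE(W^-)=pP(W\le0).\tag{12}
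$$

**Lemma 3.** *We have $E(W)=\alpha$, and $E(W-k)^+=\mathcal L_p[x^k]$ for all integers $k\ge0$. Consequently, $\nu_k(p)=pP(W=k)$ and $\nu_k(q)=qP(W=-k)$ for $k\ge1$.*

**Proof of Proposition 1.** First, we bound the matched sets. Condition on the covariates. As $\theta$ varies, at most $N^{2d}$ strict orderings of the scores occur, one for each cell of an arrangement of at most $\binom N2$ hyperplanes.

For one such ordering, let $J_k$ count the positions at which $k$ consecutive equal instrument values begin. Then $E(J_k)\le N(1-\delta)^{k-1}$, and changing one $Z_j$ changes $J_k$ by at most $k$. McDiarmid's inequality gives

$$
P\{J_k>N(1-\delta)^{k-1}+N^{2/3}\}\le\exp(-2N^{1/3}/k^2).
$$

Take a union bound over the orderings and over $k\le C'\log N$, and apply Markov's inequality at $k=\lceil C'\log N\rceil$ with $C'$ large. With probability tending to one, in every ordering the longest run of equal instrument values has length $O(\log N)$, and the fourth powers of the run lengths sum to $O(N)$.

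By Lemma 1(i), the partners of a subject with $K_j\ge2$ lie in the two runs adjacent to its own. Also, joining every subject to its nearest neighbor in the other group costs at most twice the longest run times the range of the scores, and these edges contain a full matching. Hence

$$
\max_in_i=O_P(\log N),\qquad\sum_jK_j^4=O_P(N),\qquad\sum_i\operatorname{diam}_i=O_P(\log N),\tag{13}
$$

where $\operatorname{diam}_i$ is the range of the scores in set $i$.

Second, we find the frequencies of local configurations. For fixed $\theta$ and $L$, the *window* of a subject consists of the instrument values of the $2L+1$ consecutive subjects centered at it, together with their $2L$ gaps multiplied by $N$. A window with positive gaps has *type* $(z,k)$ if

- the central instrument value is $z$, and
- its inner $2L-1$ subjects contain a cut on each side of the center, between which the cheapest bridge is unique and has central step $k$.

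The windows of a given type form a scale-invariant set. This set is open, because only finitely many bridges have cost below a given bound when the gaps are bounded away from zero. By Lemma 1(ii) and (iii), a subject whose window has type $(z,k)$ has degree $k$ in every optimal full matching on $s_\theta$.

Let $0\le h\le1$. Let $H$ be a continuous function of the window, with values in $[0,1]$ and compact support among the windows of type $(z,k)$. Put

$$
\Sigma_N(\theta)=\frac1N\sum_jh\{s_\theta(X_j)\}\,H(\text{window of }j),
$$

with $H=0$ for incomplete windows. Replacing one subject changes at most $4L+2$ terms. By McDiarmid's inequality, $\Sigma_N-E\Sigma_N\to0$ in probability, uniformly over an $N^{-2}$-net of $\Theta$ of polynomial size.

Now let $\theta_N\to\theta$. Condition on one subject having score $t$, where $t$ is a continuity point in (C2) with positive density. The other scores, centered at $t$ and multiplied by $N$, converge to a homogeneous Poisson process with independent Bernoulli marks. The window therefore converges in law to a rescaled window of the infinite model with $p=P(Z=1\mid s_\theta=t)$. By Scheffé's lemma, $E\Sigma_N(\theta_N)$ has a limit $\Sigma_H(\theta)$ that does not depend on the sequence. Since $\Theta$ is compact, $\Sigma_H$ is continuous and $E\Sigma_N\to\Sigma_H$ uniformly.

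Let $\pi_{zk}(p)=P(Z_0=z,K_0=k)$ in the infinite model, and let $\Sigma(\theta)=E[h\{s_\theta(X)\}\pi_{zk}(e_\theta)]$. This function is continuous by (11) and (C2). By Lemma 2, almost surely the window in the infinite model has type $(Z_0,K_0)$ for all large $L$. Hence the supremum of $\Sigma_H(\theta)$ over $L$ and $H$ is $\Sigma(\theta)$. By compactness, for any $\epsilon>0$ finitely many choices of $H$ give $\max_H\Sigma_H>\Sigma-\epsilon$ throughout $\Theta$.

Third, we pass to $\hat\theta$. Moving from the nearest net point to $\hat\theta$ changes every score by $O(N^{-2})$. For large $N$, the inner subjects of any window in the support of $H$ remain consecutive and keep their order, their two cuts and their unique cheapest bridge. Therefore

$$
\frac1N\sum_jh(s_j)\,1\{Z_j=z,K_j=k\}\ge\Sigma(\hat\theta)-o_P(1).\tag{14}
$$

Apply (14) to both $h$ and $1-h$, for every $(z,k)$. The left sides sum to one. The terms $\Sigma(\theta)$ also sum to one, uniformly in $\theta$, because (11) has uniformly geometric tails for $\delta\le p\le1-\delta$. Hence each inequality (14) is an equality up to $o_P(1)$. By linearity, this holds for every continuous $h$.

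Finally, we pass from subjects to sets. Define

$$
\chi(1,k)=\psi(1,k)-\tfrac k2\psi(1,1),\qquad\chi(0,k)=\psi(k,1)-\tfrac k2\psi(1,1).
$$

The sum of $\chi(Z_j,K_j)$ over set $i$ is $\psi(m_i,n_i-m_i)$. By (13), replacing $h(t_i)$ by $h(s_j)$ in these sums changes the average by $o_P(1)$. This is immediate for Lipschitz $h$, and follows for continuous $h$ by uniform approximation. Also by (13), degrees above $k_0$ contribute $O_P(1)/k_0$.

It remains to compute, in the infinite model and using Lemma 3,

$$
\begin{aligned}
E\chi(Z_0,K_0)={}&\sum_{k\ge1}\{\psi(1,k)\nu_k(p)+\psi(k,1)\nu_k(q)\}\\
&+\psi(1,1)\left\{pP(W\le0)+qP(W\ge0)-\tfrac12E(K_0)\right\}.
\end{aligned}
$$

We have $E(K_0)=pE(W^+)+pP(W\le0)+qE(W^-)+qP(W\ge0)$, so the last term vanishes by (12). ∎

## C. Supplementary Materials: Properties of the Estimator and Test

Let $V_i$ be the sum of $\varepsilon_jw_jY_j$ over set $i$. At the true $\lambda$, the test of Kang et al. refers $T/S$ to the standard Normal distribution, where $T=I^{-1}\sum_iV_i$ and $S^2=\{I(I-1)\}^{-1}\sum_i(V_i-T)^2$.

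By (12) and Lemma 3,

$$
\sum_{k\ge1}(k+1)\{\nu_k(p)+\nu_k(q)\}=1.\tag{15}
$$

Hence $\bar n(p)=\sum_k(k+1)^2\{\nu_k(p)+\nu_k(q)\}$, the mean size of the set containing a typical subject, is at least 2.

**Proposition 2.** *Under (C1)–(C4), $\sqrt N(\hat\lambda-\lambda)\to N(0,\mathcal V/\gamma^2)$ in distribution. If $\mathcal V>0$, then $T/S\to N(0,\mathcal V/\mathcal V^*)$, where*

$$
\mathcal V^*=\mathcal V+E\left[\{\bar n(e)-1\}\{\mu_1(s)-\mu_0(s)\}^2\right]\ge\mathcal V.
$$

**Proof.** We use the decomposition of Abadie and Imbens (2006). Let $\tau=\mu_1-\mu_0$, so that $E\tau(s)=0$ by the definition of $\lambda$. The Lipschitz condition gives

$$
\sum_iV_i=\sum_j\tau(s_j)+\sum_j\varepsilon_jw_j\{Y_j-\mu_{Z_j}(s_j)\}+O\Big(\sum_in_i\operatorname{diam}_i\Big),
$$

and the remainder is $O_P(\log^2N)$ by (13).

Given the scores and instruments, the terms of the second sum are independent, centered and uniformly $O_P(\log N)$. Their total variance divided by $N$ is

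$$
\frac1N\sum_in_i^2\left\{\frac{\sigma_1^2(t_i)}{m_i}+\frac{\sigma_0^2(t_i)}{n_i-m_i}\right\}+o_P(1),
$$

which tends to $\mathcal V-E\tau^2(s)$ by Proposition 1. Lindeberg's theorem applies conditionally to the second sum. The first sum is a function of the scores and obeys the ordinary central limit theorem. Multiplying characteristic functions gives $N^{-1/2}\sum_iV_i\to N(0,\mathcal V)$.

The same decomposition for $D$ gives $N^{-1}\sum_j\varepsilon_jw_jD_j\to\gamma$. Since $\hat\lambda-\lambda=\sum_iV_i/\sum_j\varepsilon_jw_jD_j$, the first claim follows.

Next, the conditional mean of $N^{-1}\sum_iV_i^2$ is the displayed variance plus $N^{-1}\sum_in_i^2\tau^2(t_i)+o_P(1)$. It tends to $\mathcal V^*$ by Proposition 1. The conditional variance is $O(N^{-2}\sum_in_i^4)=o_P(1)$. Because $I\to\infty$ and $(\sum_iV_i)^2=O_P(N)$, we obtain $I^2S^2/N\to\mathcal V^*$, which proves the second claim. ∎

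## D. Supplementary Materials: Efficiency

**Proposition 3.** *Take any nonnegative treated–control distances for which every subject has a unique nearest neighbor in the other group. Then every optimal full matching satisfies (9).*

**Proof.** Fix an instrument group. Let $U(t)=\sum_j(w_j-t)^+$ and $U^{\rm NN}(t)=\sum_j(w_j^{\rm NN}-t)^+$, with sums over that group. Both sets of weights sum to $N$, so by the standard characterization of majorization it suffices to show $U\le U^{\rm NN}$.

For $t\le1$ the two functions agree, because all weights are at least one. If $w_j>2$, then $K_j\ge2$ and $w_j=K_j+1$, so $w_j\le w_j^{\rm NN}$ by Lemma 1(i). This proves the inequality for $t\ge2$. On $[1,2]$, the function $U$ is convex, while $U^{\rm NN}$ is affine because the nearest neighbor weights are integers. The inequality at the two endpoints therefore implies it on the interval. ∎

**Corollary 1.** *Formula (6) and the bounds (8) hold for every $0<p<1$.*

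**Proof.** First, $(k+1)^3/k=3(k+1)+k^2+1/k$, so (15) gives

$$
\kappa(p)=3+\sum_{k\ge1}(k^2+1/k)\{\nu_k(p)+\nu_k(q)\}.\tag{16}
$$

The series $\sum_k(k^2+1/k)(1-x)^2x^{k-1}$ and its derivative converge uniformly on $[x_\infty,x_1]$ to $F_0$ and $F_0'$. The same holds on $[y_\infty,y_1]$. This proves (6).

Second, apply Proposition 1 to a uniform score independent of $Z$. Then $N^{-1}\sum_{Z_j=1}(w_j-1/p)^2\to\omega(p)-1/p$. The limit is at least $\sum_k\nu_k(p)(k+1-1/p)^2>0$, so $\kappa(p)>1/(pq)$.

In the same model, Theorem 5 of Abadie and Imbens (2006), with one match and unit variances, states that

$$
E\Big\{\frac1N\sum_j(w_j^{\rm NN})^2\Big\}\to\left(\frac3{2p}-\frac p2\right)+\left(\frac3{2q}-\frac q2\right)=\frac3{2pq}-\frac12 .
$$

Proposition 3 and Fatou's lemma give the upper bound in (8).

Finally, we show $\kappa(p)>3/(2p)$. For $p>1/3$ this follows from $\kappa(p)>1/(pq)$, so let $p\le1/3$. The terms of the alternating series (11) decrease in absolute value, and $x_2\le1/2$ by (10). Thus

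$$
P(\xi\ge k)\ge x_1^k-y_12^{-k},\qquad P(\xi\le-k)\le y_1^k .
$$

Here $x_1=q/(1+p)$, $y_1\le0.6p$ and $y_1/(1-y_1)=p/(2q)\le0.75p$. Summing over $k$ with weights $1$ and $2k-1$ gives

$$
E(\xi)\ge\frac q{2p}-1.35p,\qquad E(\xi^2)\ge\frac q{2p^2}-1.8p .
$$

The first bound implies $(E\xi)^2\ge q^2/(4p^2)-1.35q$. Hence

$$
E(W^2)=2E(\xi^2)+2(E\xi)^2\ge\frac{q+q^2/2}{p^2}-3.
$$

By (16) and $q\ge p$,

$$
\kappa(p)>3+pE(W^2)\ge\frac3{2p}+1-\frac{5p}2>\frac3{2p}.\qquad∎
$$

## E. Supplementary Materials: Proofs of Lemmas

**Proof of Lemma 1.** Consider any collection of treated–control edges that covers every subject. If we delete redundant edges one at a time, every remaining edge has an endpoint of degree one. The remaining edges thus form a full matching, of no greater total distance.

For (i), suppose a partner of $j$ has a strictly nearer neighbor in the other group. Moving its edge to that neighbor leaves every subject covered and lowers the total distance, a contradiction.

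For (ii), a full matching defines the bridge $f_j=-\sum_{l\le j}\varepsilon_lK_l$. At least $|f_j|$ of its edges cross gap $j$, so its total distance is at least the cost of the bridge. Conversely, given a bridge, make as many copies of each subject as its step. The two groups have equally many copies, because $f_N=0$. Pair the copies in increasing order of score. Exactly $|f_j|$ edges cross gap $j$, and every subject is covered. Hence the two minimum costs are equal, and the bridge of an optimal full matching is a cheapest one.

For (iii), the constraints involving $f_{c-1},f_c,f_{c+1}$ are

$$
f_{c-2}>f_{c-1}<f_c>f_{c+1}<f_{c+2}.
$$

If $f_c<0$, raising $f_c$ by one preserves them and lowers the cost. If $f_c>0$, lowering all three values by one preserves them and changes the cost by at most $g_{c-1}-g_c+g_{c+1}<0$. ∎

**Proof of Lemma 2.** First, we derive a recursion. Let $C_{a,j}(k)$ be the least cost of a path from $a$ to $j$ with $f_a=0$ and $f_j=k$. Then

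$$
C_{a,j}(k)=g_j|k|+\begin{cases}\min_{l\ge k+1}C_{a,j-1}(l),&Z_j=1,\\ \min_{l\le k-1}C_{a,j-1}(l),&Z_j=0.\end{cases}
$$

By induction, $C_{a,j}$ is convex and tends to infinity with $|k|$. It is finite once both instrument values have occurred.

If $c$ is a cut with $a+2\le c\le j-2$, Lemma 1(iii) gives $C_{a,j}=C_{a,c}(0)+C_{c,j}$. Hence $\Delta_j(k)=C_{a,j}(k)-C_{a,j}(k-1)$ does not depend on $a$ once $a$ is sufficiently negative. This defines a stationary sequence in which $\Delta_j$ is a function of $(Z_l,g_l)_{l\le j}$. By convexity,

$$
\Delta_j(k)=\pm g_j+\begin{cases}\Delta_{j-1}(k+1)^+,&Z_j=1,\\-\Delta_{j-1}(k-1)^-,&Z_j=0,\end{cases}\tag{17}
$$

with the plus sign for $k\ge1$ and the minus sign for $k\le0$. The gap $g_j$ is independent of the second term, so $\Delta_j(k)\ne0$ almost surely. Thus $C_{a,j}$ has a unique minimizer $\xi_j$, and $\xi_j\ge k$ exactly when $\Delta_j(k)<0$.

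Second, we identify the step. Take a bridge between distant cuts on the two sides of subject 0. The least cost to the left is a convex function of $f_{-1}$ with unique minimizer $\xi=\xi_{-1}$. By reflection, the least cost to the right is a convex function of $-f_0$ with unique minimizer $\xi'$. The variable $\xi'$ has the law of $\xi$ and depends only on $g_0,Z_1,g_1,\dots$.

The least total cost for a given value of $f_{-1}-f_0$ is therefore convex, with unique minimizer $W=\xi+\xi'$. Under the constraint $\varepsilon_0(f_{-1}-f_0)\ge1$, the step must be $\max(1,\varepsilon_0W)$. The same argument applies at every subject. Distinct cuts are at least two apart, so by Lemma 1(iii) the cheapest bridges between distant cuts are exactly the concatenations of cheapest bridges between consecutive cuts. This proves uniqueness and the formula for $K_0$.

Third, we derive equations for $u_k=P(\xi\ge k)$, $k\in\mathbb Z$. For $k\ge1$, (17) gives

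$$
\Delta_j(k)^-=1\{Z_j=0\}\,\{\Delta_{j-1}(k-1)^--g_j\}^+ .
$$

Iterating $k$ times,

$$
u_k=q^kP\{\Delta_0(0)^->g_1+\dots+g_k\}.\tag{18}
$$

To find the law of $\Delta_0(0)^-$, suppose $Z_{-m}=1$ and $Z_{-m+1}=\dots=Z_0=0$, where $m\ge0$. Then (17) gives

$$
\Delta_0(0)^-=g_{-m+1}+\dots+g_0+\Delta_{-m}(-m)^-,\qquad \Delta_{-m}(-m)^-=\{g_{-m}-\Delta_{-m-1}(1-m)^+\}^+.
$$

By lack of memory, the last quantity is standard exponential given that it is positive. So $\Delta_0(0)^-$ is distributed as a sum of $M$ standard exponentials that are independent of each other and of $M$, where $M=m+1\{\Delta_{-m}(-m)<0\}$.

For $l\ge0$, the event $Z_{-l}=0$ forces $\Delta_{-l}(-l)<0$. Hence $M>l$ exactly when $Z_{-l+1}=\dots=Z_0=0$ and $\Delta_{-l}(-l)<0$, so that $P(M>l)=q^lu_{-l}$.

For two independent Poisson processes of equal rate, the first has exactly $l$ arrivals before the $k$th arrival of the second with probability $\binom{k+l-1}l2^{-k-l}$. Thus (18) becomes

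$$
u_k=\sum_{l\ge0}\binom{k+l-1}l\left(\frac q2\right)^{k+l}u_{-l},\qquad k\ge1.\tag{19}
$$

Fourth, we solve these equations. Put $v_k=P(\xi\le-k)$, so that $u_{-l}=1-v_{l+1}$. Exchanging the instrument values replaces $\xi$ by $-\xi$, so (19) also holds with $(v,p)$ in place of $(u,q)$.

The right side of (19) sends the sequence $y^l$ to $\{q/(2-qy)\}^k$. In particular, its coefficients sum to $x_1^k\le x_1<1$, and those of the companion equation sum to at most $y_1<1$. The two equations therefore define a contraction on bounded sequences $(u_k,v_k)_{k\ge1}$ and have one bounded solution.

If $v_k$ is given by (11), then

$$
1-v_{l+1}=\sum_{n\ge0}\frac{(-1)^ny_n^l}{B_n}.\tag{20}
$$

By (10), the right side of (19) is then $\sum_{n\ge0}(-1)^nx_{n+1}^k/B_n$. Since $x_{n+1}/B_n=1/A_{n+1}$, this is the first series in (11). The companion equation is verified in the same way, which proves (11).

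Finally, counting the integers $a$ with $k+1-\xi'\le a\le\xi$ gives

$$
E(W-k)^+=\sum_{a+b=k+1}u_au_b,\qquad k\in\mathbb Z.\tag{21}
$$

Let $Q=\sum_{l,m\ge0}\binom{l+m}l(q/2)^{l+m}u_{-l}u_{-m}$. Substituting (19) into (21),

$$
E(W^+)=2\sum_{m\ge0}u_{m+1}u_{-m}=qQ,\qquad E(W+1)^+=u_0^2+2\sum_{m\ge1}u_mu_{-m}=Q .
$$

The last equality follows by symmetrizing in $l$ and $m$ and using Pascal's rule. Since $E(W+1)^+=E(W^+)+P(W\ge0)$, we obtain the first identity in (12). The second follows by symmetry. ∎

**Proof of Lemma 3.** Summing (11) over $k$ gives $E(W)=\alpha$. For the remaining claims, we square a generating function and identify the square from its poles.

First, extend (2) to all integers $n$. By symmetry of the recursion, $A_{-1-n}=A_n$ and $B_{-1-n}=B_n$. Let $L_n(\zeta)=A_n-\zeta B_{n-1}$, with zero $\zeta_n$. For $n\ge0$ we have $\zeta_n=1/x_n$ and $\zeta_{-n}=y_n$. Hence $\zeta_n$ increases strictly from $y_\infty$ to $1/x_\infty$ as $n$ runs over $\mathbb Z$, and $\zeta_0=1$.

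By (11) and (20), on the annulus $1<|\zeta|<1/x_1$,

$$
G(\zeta):=\sum_{k\in\mathbb Z}u_k\zeta^{k-1}=\frac{E(\zeta^\xi)}{\zeta-1}=\sum_{n\in\mathbb Z}\frac{(-1)^{n-1}}{L_n(\zeta)}.\tag{22}
$$

By (21), the coefficient of $\zeta^{k-1}$ in $G^2$ on this annulus is $E(W-k)^+$. Define also

$$
\Pi(\zeta)=\sum_{n\in\mathbb Z}\frac1{L_n(\zeta)^2},\qquad\Omega(\zeta)=\sum_{m\in\mathbb Z}\left(\frac1{\zeta-\zeta_{2m}}-\frac1{\zeta-\zeta_{2m+1}}\right).
$$

These two series and the last series in (22) are meromorphic away from $y_\infty$ and $1/x_\infty$. At infinity, $G^2$, $\Pi$ and $\Omega$ are all $O(\zeta^{-2})$.

Second, consider the involutions $\iota_1(\zeta)=2/q-\zeta$ and $\iota_0(\zeta)=(2/p-1/\zeta)^{-1}$. The recursion (2) gives

$$
L_{1-n}\{\iota_1(\zeta)\}=-L_n(\zeta),\qquad L_{-1-n}\{\iota_0(\zeta)\}=-\frac{\iota_0(\zeta)}\zeta L_n(\zeta).
$$

Also $\iota_1'=-1$ and $\iota_0'(\zeta)=-\iota_0(\zeta)^2/\zeta^2$. It follows that each involution changes the sign of the differential forms $G^2d\zeta$ and $\Pi\,d\zeta$.

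The involutions send $\zeta_n$ to $\zeta_{1-n}$ and $\zeta_{-1-n}$, respectively. The residue of $G^2$ at $\zeta_0=1$ is $2E(\xi)=\alpha$ by (22), so its residue at $\zeta_n$ is $(-1)^n\alpha$. Its double pole term there is $L_n^{-2}$. Therefore the form

$$
(G^2-\Pi-\alpha\Omega)\,d\zeta\tag{23}
$$

is holomorphic on the Riemann sphere except at $y_\infty$ and $1/x_\infty$.

Third, the Möbius map $\iota_1\circ\iota_0$ sends $\zeta_n$ to $\zeta_{n+2}$. It preserves $G^2d\zeta$ and $\Pi\,d\zeta$, and it permutes the terms of $\Omega\,d\zeta$. So it preserves (23).

This map fixes $y_\infty$ and $1/x_\infty$. In the coordinate $\eta=(\zeta-y_\infty)/(\zeta-1/x_\infty)$ it is thus multiplication by a constant, and the constant has modulus greater than one because $\zeta_{2m}\to1/x_\infty$. Expanding (23) in a Laurent series in $\eta$, invariance leaves only a multiple of $d\eta/\eta$. This is Liouville's theorem for elliptic functions of $\log\eta$. Hence, for some constant $C$,

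$$
G^2=\Pi+\alpha\Omega+C\left(\frac1{\zeta-y_\infty}-\frac1{\zeta-1/x_\infty}\right).
$$

Fourth, compare coefficients on $1<|\zeta|<1/x_1$. The coefficient of $\zeta^{-1}$ gives $E(W^+)=\alpha+C$, so $C=E(W^-)$. For $k\ge1$, the coefficient of $\zeta^{k-1}$ gives

$$
\begin{aligned}
E(W-k)^+&=\sum_{n\ge1}\frac{kx_n^{k-1}}{A_n^2}+\alpha\Big\{x_1^k+\sum_{m\ge1}(x_{2m+1}^k-x_{2m}^k)\Big\}+Cx_\infty^k\\
&=(\alpha+C)x_\infty^k+\sum_{n\ge1}\left\{\frac{kx_n^{k-1}}{A_n^2}-(-1)^n\alpha(x_n^k-x_\infty^k)\right\}.
\end{aligned}\tag{24}
$$

Finally, we determine $C$. By (12),

$$
E(W-1)^+=E(W^+)-1+P(W\le0)=\alpha-1+C/p.
$$

Equating this with (24) at $k=1$ gives

$$
C\left(\frac1p-x_\infty\right)=\sum_{n\ge0}\left\{\frac1{A_n^2}-(-1)^n\alpha(x_n-x_\infty)\right\}.
$$

Since $1/p-x_\infty=\sqrt{1-pq}/p$, we have $\alpha+C=\beta$ by (3). Thus $E(W-k)^+=\mathcal L_p[x^k]$ for all $k\ge0$. Taking second differences in $k$ gives $P(W=k)=\mathcal L_p[(1-x)^2x^{k-1}]$ for $k\ge1$. Exchanging $p$ and $q$ gives the formula for $P(W=-k)$. ∎
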